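# Nonparametric Mixed-Effects Contextual Bandits: How the Minimax Exponent Depends on the Number of Outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a contextual bandit in which each round applies $m$ actions from $[0,1]^d$ to one subject. The outcomes share an $s$-Hölder fixed effect and a random effect that is itself a function of the action. Fix $d,s,m$, and suppose that the random effect has a Matérn covariance of smoothness $\alpha$ (squared exponential if $\alpha=\infty$) and that there is no independent measurement noise. We prove that the minimax regret against $e^\lambda$ policies, for $\log T\lesssim\lambda\le T$, is
$$\tilde\Theta\big(T(\lambda/T)^{s/(2s+d_m)}\big),\qquad d_m=\big(d-2\min\{m-1,\alpha,s\}\big)_+ .$$
Thus each further outcome removes two dimensions, until the smoothness is exhausted or the rate reaches $\sqrt{T\lambda}$. Our algorithm, `ME-EXP4`, is not given the covariance. The same formula with $\alpha=\infty$ is the minimax regret of adversarial non-convex optimization with exact $m$-point feedback. We also treat arbitrary measurement noise and every non-degenerate stationary covariance with a radially nonincreasing spectral density. There we determine the minimax regret when $m\le2$, and for every $m$ when the queried actions are not charged. The lower bounds rest on Turán's inequality for exponential sums.

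## Introduction

Several treatments are often tried on the same subject. A user rates a few items, or a simulator is run at a few parameter settings with one random seed. The outcomes are correlated because they share the subject's own response. Lee et al. (2024) brought this structure to contextual bandits through the linear mixed-effects model. Their work raises two questions: how much regret can the correlation save, and can the saving be had when the covariance is unknown?

In their worst-case bounds, correlation enters as a cost, through the largest eigenvalue of the outcome covariance, and the rate in $T$ is $\sqrt T$ for every $m$. Their result for unknown covariance assumes a consistent covariance estimator.

We consider the two questions when both effects are functions of a continuous action. Here correlation changes the exponent of $T$. A contrast of $m$ nearby outcomes cancels the first $m-1$ Taylor terms of the random effect along a line, so fine-scale features of the fixed effect can be seen through little noise. We show that a learner can exploit this cancellation while paying for every action it queries, and that no other use of $m$ outcomes gives a better exponent.

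For example, take $d=4$, $s=2$, a squared exponential random effect and no measurement noise. Up to logarithms, the minimax regret is $T^{3/4}$ with one outcome, $T^{2/3}$ with two, and $T^{1/2}$ with three. With independent noise of constant variance it is $T^{3/4}$ for every fixed $m$.

### Contributions

- We propose `ME-EXP4` and bound its regret for an arbitrary unknown covariance, under the sub-Gaussian condition of Lee et al. (Theorem 2). The contexts and fixed effects may be adversarial.
- For stationary Gaussian random effects with radially nonincreasing spectral density, we bound the information in any $m$ outcomes (Proposition 4). This gives a regret lower bound for each such covariance (Theorem 5).
- The bounds match up to logarithms, at every level of measurement noise, if $m\le2$ or the queries are not charged (Theorem 6a). With charged queries they match for every $m$ under Matérn and squared exponential covariances, if the measurement noise is zero or a sufficiently small power of $1/T$ (Theorem 6b).
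- We determine the minimax regret of non-convex bandit optimization with exact $m$-point feedback for all fixed $d,s,m$ (Theorem 6c). The exponent of $T$ equals $1/2$ exactly when $s\ge d/2$ and $m\ge d/2+1$.

## Related Works

With one outcome per round, the regret exponent for $s$-Hölder rewards is $(s+d)/(2s+d)$. See Kleinberg (2004) for $d=1$ and $s\le1$, and Liu, Wang, and Singh (2021) for stochastic rewards with $s>1$. Krishnamurthy et al. (2020) treat Lipschitz rewards with a finite policy class.

Multi-point feedback was introduced for convex losses by Agarwal, Dekel, and Xiao (2010). There two points already give the optimal exponent (see also Duchi et al. 2015). The closest work to ours is Eldowa and Gaillard (2026), on contextual non-convex bandits with two-point feedback. For example, they obtain regret $O(T^{1-1/(d+p)})$ against Lipschitz policies on $p$-dimensional contexts when $d+p>2$. This already shows the saving of two dimensions at $m=2$, $s=1$, and we claim no novelty for that case. Our contribution is the rate for all $m$ and $s$, the matching lower bounds, and the treatment of unknown covariance.

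Functional mixed-effects models are standard in statistics (Guo 2002). Cai and Yuan (2011) give minimax rates for their mean function under non-adaptive designs with measurement noise. Pearce, Poloczek, and Branke (2022) use shared seeds in Bayesian optimization.

We borrow several tools. Variance reduction by telescoping across scales comes from multilevel Monte Carlo (Heinrich 2001), and related bandit estimators appear in Cesa-Bianchi et al. (2017) and Martin et al. (2022). Our projections are the multiwavelets of Alpert (1993), built for the learner's own sampling distribution. Exponential weights with an optimistic bonus follow Auer et al. (2002). The inequality behind our lower bound is a form of Turán's lemma (Turán 1984; Nazarov 1993), and we prove the version we need.

## Problem Setting and Assumptions

### Nonparametric Mixed-Effects Bandit Problem

Let $\mathcal X=[0,1]^d$ and $T\ge3$. Let $\Pi$ be a finite class of maps from contexts to $\mathcal X$, with $\log|\Pi|\le\lambda$ and $1\le\lambda\le T$. Put $\zeta=\lambda/T$. The parameters $d$, $m$ and $s>0$ are fixed and known. Constants $C,c>0$ depend only on them unless stated otherwise.

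In round $t$ the environment picks a context $c_t$ and a fixed effect $\mu_t:\mathcal X\to\mathbb R$, possibly at random and depending on the past. The usual stochastic model is $\mu_t=\mu(c_t,\cdot)$. The learner sees $c_t$, selects a *bundle* $(x_{t1},\dots,x_{tm})\in\mathcal X^m$, and observes
$$Y_{ti}=\mu_t(x_{ti})+\gamma_t(x_{ti})+e_{ti},\qquad i\in[m].$$
Here $\gamma_t$ is the random effect and $e_t$ is measurement noise. The linear mixed-effects model is the case where $\mu_t$ and $\gamma_t$ are linear in known features. The regret is
$$R(T)=\max_{\pi\in\Pi}\mathbb E\sum_{t=1}^T\Big[\mu_t(\pi(c_t))-\frac1m\sum_{i=1}^m\mu_t(x_{ti})\Big].$$

We also consider *uncharged queries*. Before seeing $Y_t$, the learner names an action $a_t$, whose outcome is not observed. The regret $R^\circ(T)$ is defined with $\mu_t(a_t)$ in place of the bundle average. A lower bound for $R^\circ$ is also one for $R$, since $a_t$ may be a uniformly random member of the bundle.

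### Assumptions

Let $\ell=\lceil s\rceil-1$. Let $\mathcal H_t$ be generated by the first $t-1$ rounds together with $c_t$ and $\mu_t$.

**Assumption 1** (Smoothness). The partial derivatives of $\mu_t$ of orders $0,\dots,\ell$ are bounded by $1$. Those of order $\ell$ are $(s-\ell)$-Hölder with constant $1$.

**Assumption 2** (Sub-Gaussianity). There are a covariance function $D$ and $\sigma\ge0$, with $D(x,x)+\sigma^2\le1$, for which the following holds. Given $\mathcal H_t$ and the learner's random choices in round $t$, the vector $\nu_t=(\gamma_t(x_{ti})+e_{ti})_i$ is centered with covariance
$$V=\big(D(x_{ti},x_{ti'})\big)_{i,i'}+\sigma^2I_m,$$
and $\mathbb E\exp(w^\top\nu_t)\le\exp(w^\top Vw/2)$ for all $w\in\mathbb R^m$.

These two assumptions hold throughout. The next is needed only for lower bounds. Call $D$ *stationary* if $D(x,x')=\int e^{\mathrm i\xi\cdot(x-x')}S(d\xi)$ for a finite measure $S$.

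**Assumption 3** (Monotone spectrum). $D$ is stationary. Apart from a possible atom at $0$, the measure $S$ has a density that is a nonincreasing function of $|\xi|$.

The atom is a random intercept. Assumption 3 covers the Matérn covariance, with density proportional to $(a^2+|\xi|^2)^{-\alpha-d/2}$, and the squared exponential covariance, for which we set $\alpha=\infty$.

### Multilevel Contrast Estimator

Let $\bar J=\lceil s^{-1}\log_2T\rceil$. For $j\le\bar J$, the *level-$j$ cells* are the nested dyadic cubes of side $2^{-j}$ that partition $\mathcal X$.

A *design* takes a finitely supported distribution $p$ on $\mathcal X$, a level $j$ and an admissible order $q$. It draws a bundle, a contrast $w\in\mathbb R^m$ and a weight function $K$ on $\operatorname{supp}p$. The product $K(z)\,w^\top Y$ estimates the level-$j$ detail of the fixed effect at $z$. At level $0$ only $q=0$ is admissible. A bundle with fewer than $m$ points is padded with copies of its first point, which get coefficient zero.

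**Taylor design (charged queries).** For $j\ge1$, the admissible orders are $0\le q\le\min\{m-1,\lceil s\rceil\}$. Let $U_j\subset L^2(p)$ consist of the functions that are polynomials of degree at most $\ell$ on each level-$j$ cell. Let $\Phi_j(z,x)$ be the kernel of the orthogonal projection onto $U_j$, with $\Phi_{-1}=0$. Draw $x\sim p$ and set
$$K(z)=\Phi_j(z,x)-\Phi_{j-1}(z,x).$$

If $q=0$, query $x$ and use its outcome as the contrast. Otherwise, draw $y$ from $p$ conditioned on the level-$(j-1)$ cell of $x$. Query $x$ and the points
$$y_i=y+i\rho(x-y),\quad 0\le i<q,\qquad \rho=\tfrac1{2m}\,2^{-\bar J(s+d)/(s-\ell)} .$$
With $l_i$ the Lagrange polynomials for the nodes $0,\rho,\dots,(q-1)\rho$, use
$$w^\top Y=Y(x)-\sum_{i<q}l_i(1)\,Y(y_i).\tag{1}$$

**Grid design (uncharged queries).** For $j\ge1$, the only admissible order is $q=m-1$. Let $k_0=\max\{m,\ell\}$. Let $I_jg(z)$ be the tensor-product interpolant of $g$, of degree $k_0$ in each coordinate, on the equispaced nodes of the closed level-$j$ cell of $z$. Put $I_{-1}=0$.

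Let $\mathcal A_j$ be the set of axis-parallel runs of $q+1$ consecutive points of $(2^{-j}/k_0)\mathbb Z^d\cap\mathcal X$, and let $\Delta_A$ be the $q$-th finite difference on the run $A$. The Appendix constructs coefficients $\psi_A$ with
$$I_jg(z)-I_{j-1}g(z)=\sum_{A\in\mathcal A_j}\psi_A(z)\Delta_Ag,\qquad\sum_A\psi_A(z)^2\le C.\tag{2}$$
Draw $A$ uniformly, query it, and use $w^\top Y=\Delta_AY$ and $K=|\mathcal A_j|\psi_A$.

Write $\mathbb E_j$ for expectation over a draw at level $j$, and let $\kappa_j(z)=\mathbb E_jK(z)^2$. Put $\bar W=\sum_iw_i\mu(x_i)$ and $\langle p,g\rangle=\mathbb E_{z\sim p}g(z)$.

**Proposition 1.** *There is $C_0\ge2$ such that both designs have the following properties, for all $p$, all $J\le\bar J$, all admissible orders $q_0,\dots,q_J$, and all $\mu$ satisfying Assumption 1.*

1. *$\langle p,\kappa_j\rangle\le C2^{jd}$.*
2. *$|\bar W|\le C_02^{-j\min\{q_j,s\}}$ for every draw at level $j$.*
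3. *There is an explicit function $b\ge0$, not depending on $\mu$, with $\langle p,b\rangle\le C2^{-Js}$ and*
$$\Big|\mu(z)-\sum_{j\le J}\mathbb E_j[K(z)\bar W]\Big|\le b(z)\quad\text{for all }z\in\operatorname{supp}p.$$

*Moreover, under the Taylor design every member of the bundle has expected reward at least $\langle p,\mu\rangle-C/T$.*

## Algorithm

For noise levels $\theta=(\theta_0,\dots,\theta_{\bar J})$, define
$$\mathcal E(\theta)=\min_{0\le J\le\bar J}\Big\{2^{-Js}+\sqrt\zeta\,\max_{j\le J}2^{jd/2}\theta_j\Big\}.\tag{3}$$
`ME-EXP4` keeps a guess $\theta_{j,q}$ for the size of each type of contrast, and doubles the guess when it sees a large value.

**Algorithm 1: Mixed-Effects EXP4 (`ME-EXP4`)**

**INPUT:** $\Pi$, $\lambda$, $T$, $s$ and a design.

Set $G(\pi)=0$ and $\theta_{j,q}=C_02^{-j\min\{q,s\}}$ for all admissible $(j,q)$. For $t\in[T]$:

1. For each $j$, pick $q_j\in\arg\min_q\theta_{j,q}$ and put $\theta_j=\theta_{j,q_j}$. Let $\varepsilon_t=\mathcal E(\theta)$, let $J$ attain the minimum in (3), and let $\eta_t=\zeta/\varepsilon_t$.
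2. Observe $c_t$. Let $p_t$ be the law of $\pi(c_t)$ when $\pi$ has probability proportional to $e^{\eta_tG(\pi)}$. If queries are uncharged, name $a_t\sim p_t$.
3. Draw $j$ uniformly from $\{0,\dots,J\}$. Run the design on $(p_t,j,q_j)$ and observe $W_t=w^\top Y_t$.
4. For $z\in\operatorname{supp}p_t$, put $v(z)=(J+1)\sum_{i\le J}\theta_i^2\kappa_i(z)$ and $B(z)=b(z)+2\eta_tv(z)$. With $\operatorname{clip}$ denoting truncation to $[-1/\eta_t,1/\eta_t]$, set
$$g_t(z)=\begin{cases}\operatorname{clip}\big((J+1)K(z)W_t\big)+B(z),&B(z)\le1,\\ 1,&B(z)>1.\end{cases}$$
5. Add $g_t(\pi(c_t))$ to $G(\pi)$ for every $\pi$. If $|W_t|>\theta_j/2$, double $\theta_{j,q_j}$.

Each round takes a number of exact arithmetic operations polynomial in $|\Pi|$ and $\log T$.

## Regret Analysis

### Why Are Ordinary Finite Differences Not Enough?

A finite difference of order $q$ uses $q+1$ equally spaced collinear points. For $q\ge2$, the good actions may contain no such pattern, and completing one with bad actions costs regret.

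The contrast (1) avoids this. All of its points lie next to $x$ or $y$, and both have law $p$. It measures the remainder at $x$ of the Taylor polynomial at $y$. That polynomial has many coefficients, but none of them has to be estimated, because $K$ is orthogonal to polynomials. This is why $q+1$ outcomes suffice in every dimension.

### Regret Bound of `ME-EXP4` for Unknown $D$ and $\sigma^2$

For a given design, put
$$\Omega_{j,q}=2^{-j\min\{q,s\}}+\sup\sqrt{w^\top Vw},\qquad\Omega_j=\min_q\Omega_{j,q}.$$
The supremum is over all draws that the design can make at level $j$ and order $q$.

**Theorem 2** (Regret bound of `ME-EXP4`). *For every $D$ and $\sigma$, `ME-EXP4` with the Taylor design satisfies*
$$R(T)\le C\,T\,\mathcal E(\Omega)\log^{5/2}T.$$
*With the grid design and its own $\Omega$, the same bound holds for $R^\circ(T)$.*

For stationary $D$, define (with $0^0=1$)
$$\omega(h)^2=\sigma^2+\int\min\{1,h|\xi|\}^{2(m-1)}S(d\xi),$$
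$$\Psi_m(\zeta)=\zeta^{s/d}+\sup_{0<h\le1}\min\big\{h^s,\ \sqrt\zeta\,h^{-d/2}\omega(h)\big\}.$$
The function $\omega$ is nondecreasing and at most $1$, and
$$\omega(uh)\ge u^{m-1}\omega(h)\qquad(0<u\le1).\tag{4}$$
We call the covariance *non-degenerate* if $\omega(1)>0$.

**Theorem 3.** *For every non-degenerate stationary covariance, the grid design gives*
$$R^\circ(T)\le C\,\omega(1)^{-1}\,T\,\Psi_m(\zeta)\log^{5/2}T.$$
*If $m\le2$, the Taylor design gives the same bound for $R(T)$.*

### Matching Lower Bounds

A learner may place its points arbitrarily close together and at several scales at once, which makes $V$ nearly singular. The next result holds uniformly over all such choices. Fix a smooth $\phi:\mathbb R^d\to[0,1]$ supported in $(-\frac12,\frac12)^d$ with $\phi(0)=1$.

**Proposition 4.** *Under Assumption 3, for every bundle $(x_1,\dots,x_m)$, every $w\in\mathbb R^m$, every $o\in\mathbb R^d$ and every $h>0$,*
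$$\omega(h)^2\Big(\sum_{i=1}^mw_i\,\phi\Big(\frac{x_i-o}h\Big)\Big)^2\le C\,w^\top Vw.$$

**Theorem 5.** *Let the noise be Gaussian and independent across rounds, with a known covariance satisfying Assumption 3. For each integer $1\le n\le T$ there is a class $\Pi$ with $\log|\Pi|\le Cn\log T$ for which every algorithm has*
$$R^\circ(T)\ge c\,T\,\Psi_m(n/T)$$
*on some instance. The instance has contexts i.i.d. uniform on $[n]$, a fixed effect $\mu_t=\mu(c_t,\cdot)$, and an optimal policy in $\Pi$.*

Let $\mathfrak R$ and $\mathfrak R^\circ$ be the minimax values of $R(T)$ and $R^\circ(T)$ for a learner that knows $(D,\sigma)$, in the worst case over classes with $\log|\Pi|\le\lambda$.

**Theorem 6** (Minimax regret). *Let $C\log T\le\lambda\le T$. The following hold up to powers of $\log T$, and `ME-EXP4` attains each rate without knowing $D$ or $\sigma$.*

*(a) Under Assumption 3 and non-degeneracy, $\mathfrak R^\circ=\tilde\Theta(T\Psi_m(\zeta))$, with constants that also depend on $\omega(1)$. If $m\le2$, the same holds for $\mathfrak R$.*

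*(b) Let $D$ be Matérn or squared exponential. Put $r=\min\{m-1,\alpha,s\}$ and $d_m=(d-2r)_+$. With constants that also depend on $D$,*
$$\mathfrak R^\circ=\tilde\Theta\Big(T\zeta^{s/(2s+d_m)}+T(\sigma^2\zeta)^{s/(2s+d)}\Big).$$
*The same holds for $\mathfrak R$ if $\sigma\le T^{-C}$ or $r\le1$.*

*(c) Let $D=0$ and $\sigma=0$, so that the learner sees exact values of adversarial functions $\mu_t$. With $d_m=(d-2\min\{m-1,s\})_+$,*
$$\mathfrak R=\tilde\Theta\big(T\zeta^{s/(2s+d_m)}\big).$$

The second term in (b) shows that a better exponent requires small measurement noise. For constant $\sigma>0$ the exponent is $(s+d)/(2s+d)$ for every $m$.

## Conclusion

With a smooth random effect and negligible measurement noise, each additional outcome lowers the effective dimension by two, until the smoothness or the dimension runs out. In every case covered by Theorem 6, ignorance of the covariance costs only logarithmic factors.

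For charged queries with $m\ge3$, our bounds need not match at intermediate levels of measurement noise or for general covariances, because the contrast (1) amplifies rough noise. That case remains open. We have not optimized the logarithms or the dependence of the constants on $d$.

## Appendix

### Proof of Proposition 1

For $1\le q\le\ell+1$, let $\mathsf T_y$ be the Taylor polynomial of $\mu$ at $y$ of degree $q-1$. Assumption 1 gives
$$|\mu(x)-\mathsf T_y(x)|\le C|x-y|^{\min\{q,s\}}.\tag{5}$$

**Taylor design.** The spaces $U_j$ are nested, so $\Phi_j-\Phi_{j-1}$ is the kernel of the projection onto $U_j\ominus U_{j-1}$. Its squared norm in $L^2(p\otimes p)$ is the dimension of that space, which is at most $C2^{jd}$. This is item 1.

If $q=0$, then $\bar W=\mu(x)$ and item 2 is immediate. Let $q\ge1$. The contrast (1) annihilates $\mathsf T_y$, whose restriction to a line has degree less than $q$. Also $|l_i(1)|\le\rho^{1-q}$ and $|y_i-y|\le C2^{-j}\rho$. Since $\min\{q,s\}-q+1\ge s-\ell$, inequality (5) gives
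$$\big|\bar W-(\mu(x)-\mathsf T_y(x))\big|\le C\rho^{1-q}(2^{-j}\rho)^{\min\{q,s\}}\le C2^{-j\min\{q,s\}}2^{-\bar J(s+d)}.\tag{6}$$
Together with (5), this proves item 2.

The law of $y$ depends on $x$ only through its level-$(j-1)$ cell. Hence $x\mapsto\mathbb E[\mathsf T_y(x)\mid x]$ lies in $U_{j-1}$, and $\mathbb E_j[K(z)\mathsf T_y(x)]=0$. Let $\mathsf P_J$ be the projection onto $U_J$. Telescoping and (6) give
$$\Big|\sum_{j\le J}\mathbb E_j[K(z)\bar W]-\mathsf P_J\mu(z)\Big|\le C2^{-J(s+d)}\sum_{j\le J}\sqrt{\kappa_j(z)}.$$
By (5), some $u\in U_J$ has $\|\mu-u\|_\infty\le C2^{-Js}$. Since $\mu-\mathsf P_J\mu=(\mu-u)-\mathsf P_J(\mu-u)$, the pointwise bound in item 3 holds with
$$b(z)=C2^{-Js}\Big(1+\mathbb E_{x\sim p}|\Phi_J(z,x)|+2^{-Jd}\sum_{j\le J}\sqrt{\kappa_j(z)}\Big).$$
The kernel $\Phi_J$ vanishes unless both arguments lie in the same level-$J$ cell $Q$, and $\iint_{Q\times Q}\Phi_J^2\,dp\,dp\le\binom{d+\ell}d$. By Cauchy–Schwarz, $\iint|\Phi_J|\,dp\,dp\le C\sum_Qp(Q)=C$. With item 1, this gives $\langle p,b\rangle\le C2^{-Js}$.

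Finally, $x$ and $y$ both have law $p$, and $|\mu(y_i)-\mu(y)|\le C\rho^{s-\ell}\le C/T$. This proves the claim about rewards.

**Grid design.** For $j=0$, identity (2) is the Lagrange interpolation formula. For $j\ge1$, the left side of (2) is a linear functional of the values of $g$ on the $(2k_0+1)^d$ grid points of the closed parent cell. It has bounded coefficients and annihilates polynomials of degree at most $k_0$ in each coordinate.

A function on this grid whose axis-parallel $q$-th differences all vanish is a polynomial of degree less than $q$ in each coordinate. So the functional vanishes on the common kernel of these differences, and therefore lies in their span. The grid is a rescaled copy of one fixed grid, so the minimum-norm coefficients are bounded by a constant. This proves (2).

Now $\kappa_j(z)=|\mathcal A_j|\sum_A\psi_A(z)^2\le C2^{jd}$. Item 2 follows by subtracting a Taylor polynomial of degree $\min\{q-1,\ell\}$. The sum in item 3 equals $I_J\mu(z)$. Since $I_J$ has bounded coefficients and reproduces polynomials of degree $\ell$, we may take $b=C2^{-Js}$. ∎

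### Proof of Theorem 2

**Step 1: one round.** Condition on $\mathcal H_t$ and drop the index $t$. Call the draw in step 3 of the algorithm *bad* if $\mathbb E[W^2\mid\text{draw}]>\theta_j^2$. Let $I$ be the indicator of a bad draw, and let $\delta=\mathbb EI$.

Put $\hat g(z)=(J+1)K(z)W$. Then $\mathbb E[\hat g(z)^2(1-I)]\le v(z)$. Since $|\operatorname{clip}(a)-a|\le\eta a^2$, we have
$$\big|\mathbb E[(\operatorname{clip}\hat g-\hat g)(1-I)]\big|\le\eta v,\qquad\big|\mathbb E[I\operatorname{clip}\hat g]\big|\le\delta/\eta.$$
The guesses only increase, so $|\bar W|\le\theta_j$ by Proposition 1. Hence
$$|\mathbb E[I\hat g]|=|\mathbb E[I(J+1)K\bar W]|\le\sqrt{v\delta}\le\eta v+\delta/\eta.$$
With item 3 of Proposition 1, these bounds give $|\mathbb E\operatorname{clip}\hat g(z)-\mu(z)|\le B(z)+2\delta/\eta$. Therefore, for all $z\in\operatorname{supp}p$,
$$\mu(z)-\frac{2\delta}\eta\le\mathbb Eg(z)\le\mu(z)+2B(z)+\frac{2\delta}\eta,\qquad\mathbb Eg(z)^2\le2v(z)+\frac{2\delta}{\eta^2}+2B(z).\tag{7}$$
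When $B(z)>1$, these hold because $g(z)=1$ and $|\mu|\le1$.

By Proposition 1 and (3), $\langle p,b\rangle\le C\varepsilon$ and $\langle p,v\rangle\le C(J+1)^2\varepsilon^2/\zeta$. Thus
$$\langle p,B\rangle+\eta\langle p,v\rangle\le C\varepsilon\log^2T.\tag{8}$$

**Step 2: bad draws cause doublings.** Condition also on the draw. Assumption 2 gives $\mathbb E\cosh(u(W-\bar W))\le\exp(u^2\operatorname{Var}W/2)$. Comparing the coefficients of $u^4$ yields $\mathbb E(W-\bar W)^4\le3(\operatorname{Var}W)^2$, and so $\mathbb EW^4\le24(\mathbb EW^2)^2$. By the Paley–Zygmund inequality, $\mathbb P(W^2>\mathbb EW^2/4)\ge1/43$ on a bad draw. Hence
$$\delta_t\le43\,\mathbb P(\text{a doubling occurs in round }t\mid\mathcal H_t).\tag{9}$$

**Step 3: doublings are few.** Let $\tau$ be the first round in which $|W_t|>C_0\sqrt{\log T}\,\Omega_{j,q}$ for the pair $(j,q)$ used in that round. Let $\tau=T$ if there is none. Assumption 2 and a union bound give $\mathbb P(\tau<T)\le2/T$.

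At the start of a round $t\le\tau$, each guess either has its initial value or was last doubled from a value below twice an observed $|W|$. So $\theta_{j,q}\le4C_0\sqrt{\log T}\,\Omega_{j,q}$, and
$$\varepsilon_t\le\bar\varepsilon:=4C_0\sqrt{\log T}\,\mathcal E(\Omega).$$

Both designs have $\Omega_j\le C$: use $q=0$ in the Taylor design and $\|w\|_1\le2^m$ in the grid design. Only the smallest guess at a level is ever doubled, and up to round $\tau$ that guess is at most $C\sqrt{\log T}$. Every guess starts above $c/T$, and there are at most $m(\bar J+1)$ guesses. So rounds $1,\dots,\tau$ contain at most $C\log^2T$ doublings. Since $1/\eta_t\le T\bar\varepsilon$ for $t\le\tau$ and $\{t\le\tau\}\in\mathcal H_t$, inequality (9) gives
$$\mathbb E\sum_{t\le\tau}\delta_t/\eta_t\le CT\bar\varepsilon\log^2T.\tag{10}$$

**Step 4: exponential weights.** The sequence $\varepsilon_t$ is nondecreasing and at least $\sqrt\zeta$. Hence $\eta_t$ is nonincreasing, $\eta_t\le1$, and $\eta_tg_t\le2$.

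Let $G_t$ be the value of $G$ after round $t$, and put
$$F_t(\eta)=\eta^{-1}\log\Big(|\Pi|^{-1}\sum_\pi e^{\eta G_t(\pi)}\Big).$$
This is nondecreasing in $\eta$. Using $e^a\le1+a+2a^2$ for $a\le2$,
$$F_t(\eta_t)-F_{t-1}(\eta_t)\le\langle p_t,g_t\rangle+2\eta_t\langle p_t,g_t^2\rangle.$$
Sum over $t\le\tau$ and use $F_\tau(\eta_\tau)\ge G_\tau(\pi)-\lambda/\eta_\tau$. For every $\pi$,
$$\sum_{t\le\tau}\big[g_t(\pi(c_t))-\langle p_t,g_t\rangle\big]\le T\bar\varepsilon+2\sum_{t\le\tau}\eta_t\langle p_t,g_t^2\rangle.$$
Taking expectations and applying (7), (8) and (10),
$$\mathbb E\sum_{t\le\tau}\big[\mu_t(\pi(c_t))-\langle p_t,\mu_t\rangle\big]\le CT\bar\varepsilon\log^2T.$$
The rounds after $\tau$ add at most $2T\,\mathbb P(\tau<T)\le4$. Under the Taylor design, charging the bundle adds at most $C$ by Proposition 1. Since $T\bar\varepsilon\ge1$, the theorem follows. ∎

### Proof of Theorem 3

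For stationary $D$,
$$w^\top Vw=\sigma^2|w|^2+\int|P(\xi)|^2S(d\xi),\qquad P(\xi)=\sum_{i=1}^mw_ie^{\mathrm i\xi\cdot x_i}.\tag{11}$$
A $q$-th difference with step $u$ has $|P(\xi)|=|e^{\mathrm i\xi\cdot u}-1|^q$. At levels $j\ge1$, the grid design uses such differences with $q=m-1$ and $|u|\le C2^{-j}$. So does the Taylor design at order $m-1$ when $m\le2$. Also $\Omega_0\le2$. By (4),
$$\Omega_j\le C\big(\omega(2^{-j})+2^{-j\min\{m-1,s\}}\big)\le C\big(\omega(2^{-j})/\omega(1)+2^{-js}\big).\tag{12}$$

Write $\Psi=\Psi_m(\zeta)$. Taking $h=1$ shows $\Psi/\omega(1)\ge\sqrt\zeta\ge1/T$. Let $J$ be the least nonnegative integer with $2^{-Js}\le\Psi$, or $\bar J$ if that is smaller. Then $2^{-Js}\le\Psi/\omega(1)$ and $2^J\le2\zeta^{-1/d}$.

For $j<J$ we have $2^{-js}>\Psi$, so the definition of $\Psi$ forces $\sqrt\zeta\,2^{jd/2}\omega(2^{-j})\le\Psi$. This inequality also holds for $j=0$. By monotonicity of $\omega$, it holds for $j=J$ up to a factor $2^{d/2}$. Finally, for $j\le J$,
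$$\sqrt\zeta\,2^{j(d/2-s)}\le C\max\{\sqrt\zeta,\zeta^{s/d}\}.$$
Hence $\mathcal E(\Omega)\le C\Psi/\omega(1)$, and Theorem 2 applies. ∎

### Proof of Proposition 4

Let $P$ be as in (11), and let $M_L$ be the average of $|P|^2$ over the centered ball of radius $L$. We first prove the Turán-type bound
$$|P(\xi)|^2\le C(1+|\xi|/L)^{2(m-1)}M_L\qquad(\xi\in\mathbb R^d).\tag{13}$$

Let $n=\lceil2m(1+|\xi|/L)\rceil$. Draw $u$ uniformly from the ball of radius $L/2$, and put $u_k=u+k(\xi-u)/n$. Then $P(u_k)=\sum_i\beta_iz_i^k$ for some coefficients $\beta_i$ and some $z_i$ of modulus one.

By Newton's interpolation formula, $z^n$ agrees at $z_1,\dots,z_m$ with
$$\sum_{k<m}h_{n-k}(z_1,\dots,z_{k+1})\prod_{i\le k}(z-z_i).$$
Here $h_{n-k}$ is the complete homogeneous symmetric polynomial, a sum of $\binom nk$ monomials. The formula remains valid when some $z_i$ coincide. The displayed polynomial has degree less than $m$, and the absolute values of its coefficients sum to at most $\sum_{k<m}2^k\binom nk\le Cn^{m-1}$. Hence
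$$|P(\xi)|=|P(u_n)|\le Cn^{m-1}\max_{k<m}|P(u_k)|.$$
For $k<m$, the point $u_k$ is uniform on a ball of radius at least $L/4$ contained in the ball of radius $L$. So $\mathbb E|P(u_k)|^2\le4^dM_L$. Squaring and averaging over $u$ proves (13).

The Fourier transform $\hat\phi$ decays faster than any power. Fourier inversion and (13) give
$$\Big|\sum_iw_i\phi\Big(\frac{x_i-o}h\Big)\Big|\le C\int|\hat\phi(\xi)|\,|P(\xi/h)|\,d\xi\le\frac{C\sqrt{M_L}}{\min\{1,hL\}^{m-1}}.$$
Since $|\xi|\le L$ on the ball, this proves the proposition when $\sigma=0$ and $S$ is uniform on that ball.

Both sides of the proposition are linear in $(S,\sigma^2)$, and a radially nonincreasing density is a mixture of uniform densities on centered balls. The $\sigma^2$ term follows from $(\sum_iw_i\phi(\cdot))^2\le m|w|^2$. An atom at $0$ contributes nothing to $\omega$ if $m\ge2$, and acts like $\sigma^2$ if $m=1$. ∎

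### Proof of Theorem 5

In this proof $\zeta=n/T$. Split $\mathcal X$ into $N=k^d\ge4$ cubes $Q_i$ with side $h=1/k$ and centers $o_i$. Let $\Pi$ consist of all maps from $[n]$ to the centers. For $u\in[N]^n$, put
$$\mu_u(c,x)=\Delta\,\phi\big((x-o_{u_c})/h\big).$$
Assumption 1 holds when $\Delta/h^s$ is at most a small constant. The best policy earns $\Delta$ in each round, and an action outside $Q_{u_c}$ earns $0$ in context $c$.

Fix a context $c$ and the other coordinates of $u$. Let $\mathbb P_i$ be the law of the interaction when $u_c=i$, and let $\mathbb P_0$ be its law when $\mu(c,\cdot)=0$. Let $T_i$ count the rounds with context $c$ whose bundle meets $Q_i$. Then $\sum_i\mathbb E_0T_i\le m/\zeta$.

Put $\chi=N^{-1}\sum_i\mathrm{TV}(\mathbb P_0,\mathbb P_i)$. Since $c_t$ is independent of the past,
$$\frac1N\sum_i\mathbb P_i(a_t\in Q_i\mid c_t=c)\le\frac1N+\chi.$$
Suppose $\chi\le1/4$ for every context and every choice of the other coordinates. Averaging over $u$ then shows that some instance has $R^\circ(T)\ge T\Delta/2$. We arrange this in two ways.

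*First choice.* The laws $\mathbb P_0$ and $\mathbb P_i$ can be coupled to agree until a round counted by $T_i$ occurs. So $\chi\le m/(\zeta N)$. Take $k=\lceil(4m/\zeta)^{1/d}\rceil$ and $\Delta$ a small multiple of $h^s$. The regret is at least a constant times $T\zeta^{s/d}$.

*Second choice.* Let $\zeta^{1/d}\le H\le1$ with $\omega(H)>0$, and take $k=\lceil4/H\rceil$. For any bundle, let $\varphi\in\mathbb R^m$ list the values of $\phi((\cdot-o_i)/h)$. By Proposition 4, $\varphi$ lies in the range of $V$ and $\varphi^\top V^+\varphi\le C/\omega(h)^2$. The chain rule gives
$$\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_i)\le C\Delta^2\,\mathbb E_0T_i/\omega(h)^2.$$
By the inequalities of Pinsker and Jensen, $\chi^2\le C\Delta^2/(\zeta N\omega(h)^2)$. So $\Delta$ may be a small multiple of $\min\{h^s,\sqrt\zeta\,h^{-d/2}\omega(h)\}$. Since $H/5\le h\le H$, inequality (4) lets us replace $h$ by $H$ at the cost of a constant.

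Values $H<\zeta^{1/d}$ contribute at most $\zeta^{s/d}$ to the supremum in $\Psi_m$. The better of the two choices therefore proves the bound. Both have $N\le CT$, so $\log|\Pi|\le Cn\log T$. ∎

### Proof of Theorem 6

For the lower bounds, apply Theorem 5 with $n=\lfloor\lambda/(C\log T)\rfloor$. Dividing the argument of $\Psi_m$ by $a\ge1$ reduces its value by a factor of at most $a^{\max\{1/2,s/d\}}$. So under Assumption 3,
$$\mathfrak R\ge\mathfrak R^\circ\ge cT\Psi_m(\zeta)/\log^CT.\tag{14}$$

**(a)** Combine (14) with Theorem 3.

**(b)** Constants may now depend on $D$. Put
$$\varepsilon=\zeta^{s/(2s+d_m)}+(\sigma^2\zeta)^{s/(2s+d)}.$$

*Lower bound.* The Matérn spectrum has $S(|\xi|>L)\asymp L^{-2\alpha}$ for $L\ge1$. With (4), both families satisfy $\omega(h)\ge c(\sigma+h^{\min\{m-1,\alpha\}})$ for $h\le1$. If $\sigma>0$, the choice $h=(\sigma^2\zeta)^{1/(2s+d)}$ in $\Psi_m$ gives the second term of $\varepsilon$. The first term is obtained as follows.

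- If $d_m=0$, take $h=1$.
- If $d_m>0$ and $r=s$, the term equals $\zeta^{s/d}$.
- Otherwise, take $h=\zeta^{1/(2s+d_m)}$.

Hence $\Psi_m(\zeta)\ge c\varepsilon$, and (14) applies.

*Upper bound.* We claim that in each stated case
$$\Omega_j\le C\big(2^{-jr}\sqrt{\log T}+\sigma\big).\tag{15}$$
This is trivial if $m=1$ or $j=0$. Otherwise put $q=\lceil r\rceil$, so that $q-1<r\le q$. Since $S(|\xi|>L)\le CL^{-2r}$ for $L\ge1$, summing over dyadic shells gives
$$\begin{aligned}\Gamma_j&:=\int\min\big\{(2^{-j}|\xi|)^{2q},(2^{-j}|\xi|)^{2q-2}\big\}S(d\xi)\\&\le C2^{-2jr}\sum_{k\ge0}\min\big\{4^{(q-r)(k-j)},4^{(q-1-r)(k-j)}\big\}\le C(1+j)2^{-2jr}.\end{aligned}$$
For the grid design, $\omega(2^{-j})^2\le\sigma^2+\Gamma_j$, and (15) follows from the first inequality in (12).

For the Taylor design the order $q$ is admissible. Put $a=\xi\cdot(x-y)$. By the interpolation error formula, $|P(\xi)|$ is at most the modulus of the divided difference of $u\mapsto e^{\mathrm iau}$ at the nodes $0,\rho,\dots,(q-1)\rho,1$. A divided difference of order $k$ of this function has modulus at most $|a|^k/k!$. Ours has order $q$. Because its extreme nodes are $0$ and $1$, it is also the difference of two divided differences of order $q-1$. Hence $|P(\xi)|\le\min\{|a|^q,2|a|^{q-1}\}$, and (11) gives
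$$w^\top Vw\le C\Gamma_j+m\sigma^2\rho^{2-2q}.$$
If $r\le1$, the last term is $m\sigma^2$. If $\sigma\le T^{-C}$ with $C$ large enough, it is at most $2^{-2\bar Js}\le2^{-2jr}$, because $1/\rho$ is polynomial in $T$. This proves (15).

Let $J$ be the least nonnegative integer with $2^{-Js}\le\varepsilon$. Since $1/T\le\varepsilon\le2$, we have $J\le\bar J$ and $2^J\le C\varepsilon^{-1/s}$. Then
$$\sqrt\zeta\,\big(2^{Jd_m/2}+\sigma2^{Jd/2}\big)\le C\varepsilon.$$
So $\mathcal E(\Omega)\le C\varepsilon\sqrt{\log T}$, and Theorem 2 applies.

**(c)** The largest admissible order in the Taylor design gives $\Omega_j\le2^{-j\min\{m-1,s\}}$. The upper bound follows from the last calculation with $\sigma=0$.

For the lower bound, take the instances from (b) with a fixed squared exponential covariance and $\sigma=0$. The Gaussian field $\gamma_t$ has smooth paths. Fernique's (1970) theorem states that a Gaussian element $\gamma$ of a separable Banach space has $\mathbb Ee^{a\|\gamma\|^2}<\infty$ for some $a>0$. Apply it in $C^{\ell+1}(\mathcal X)$. For $C$ large enough, with probability at least $1-T^{-4}$, all the functions
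$$\tilde\mu_t=\frac{\mu(c_t,\cdot)+\gamma_t}{C\sqrt{\log T}},\qquad t\le T,$$
satisfy Assumption 1.

Observing exact values of $\tilde\mu_t$ is the problem in (b), rescaled. Since $\gamma_t$ is centered and independent of the context and bundle of round $t$, the expected regret against a fixed policy is that of (b) divided by $C\sqrt{\log T}$.

Let the adversary play $\tilde\mu_t$ when it satisfies Assumption 1, and $0$ otherwise. The two interactions agree outside an event of probability at most $T^{-4}$, and their total regrets have second moments $O(T^2)$. By Cauchy–Schwarz, the expected regrets differ by $O(1/T)$. The lower bound in (b) with $\alpha=\infty$ now gives (c). ∎
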